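# Learning One Quantified Clause from Implications Is NP-Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

ICE-learning synthesizes invariants from examples, counter-examples, and implications. It handles universally quantified invariants by learning their quantifier-free part from implications between *sets* of points. Its appeal rests on the prospect of adapting efficient learning algorithms to such samples. We show that this fails already for a single clause. With sets of at most two points, monotone clauses over $n$ attributes can be learned from random examples, to error $\varepsilon$ and in time polynomial in $n$ and $1/\varepsilon$, if and only if RP = NP. The learner may use *any* efficiently evaluable representation of the quantifier-free part. Our reduction maps a satisfiable formula to a distribution on which some clause makes no error, and an unsatisfiable formula to one on which *every* set of points has at least inverse-polynomial error. Assuming RP ≠ NP, we obtain a classification: formulas over a finite set of Boolean connectives are efficiently learnable in this model exactly when the connectives are all conjunctions or all affine. For implications between single points, we show that one linear inequality is hard to learn under the learning-with-errors assumption.

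## 1. Introduction

A black-box invariant synthesizer consists of a teacher, who checks conjectures against the program, and a learner, who sees only the configurations that the teacher returns. Garg, Löding, Madhusudan, and Neider [12] observed that a failed inductiveness check does not yield a labeled configuration. It yields an *implication*: if one configuration belongs to the invariant, then so does its successor. Their ICE framework passes these implications to the learner.

Two expectations motivate this design. The first is that the learner will generalize, by returning a hypothesis much shorter than its sample. The second is that it can do so efficiently, by borrowing algorithms from machine learning. The monotonic learners of [12], such as Houdini [11], meet both expectations for conjunctions. For richer classes, [12] relies on a constraint solver or a heuristic, and calls for classical learning algorithms to be adapted to implications.

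It is easy to make the search for a consistent formula *of a prescribed shape* NP-hard. Such a result says little about whether adaptation is possible, since a learner can often escape it by changing its representation. A convincing negative answer has to cover all representations. For labeled examples, the known results of that kind rest on cryptographic or average-case assumptions, and there is a formal barrier to deriving them from NP-hardness [2].

### Implications between sets

We give such an answer, from NP-hardness, in the *data-set based* model that [12] introduces for quantified invariants. There a configuration is replaced by the set of its valuations, and an implication says that if all points of one set satisfy the hypothesis, then so do all points of another. We ask only that the learner satisfy most examples from the distribution on which it was trained.

The results are the following.

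- **A single clause is NP-hard to learn.** With sets of at most two points, monotone clauses are learnable in time polynomial in $n$ and $1/\varepsilon$, in some efficiently evaluable representation, if and only if RP = NP (Theorem 6.3). With sets of one point they are easy.
- **Samples cannot be compressed.** Unless RP = NP, no polynomial-time algorithm turns every sample of $m$ such examples that is consistent with a clause into a consistent hypothesis of length $n^{O(1)}m^{a}$, for a fixed $a<1$ (Corollary 6.4). Length $O(nm)$ is trivial.
- **The monotonic learners cover all tractable connectives.** Unless RP = NP, formulas over a finite set of connectives and the constants are efficiently learnable from data-sets exactly when all the connectives are conjunctions or all are affine (Theorem 6.5).
- **Linear classifiers do not adapt to ordinary implications.** Under the learning-with-errors assumption, one linear inequality with small integer coefficients cannot be learned efficiently even when all sets are singletons (Theorem 7.1).

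The main technical step is a linear code of polynomial length that can be decoded from an inverse-polynomial fraction of its positions, using a few advice bits and only additions within a fixed table of polynomial size (Theorem 5.1).

### Related Work

Decision-tree learners were adapted to implications in [13], and to implications with several premises in the Horn-ICE framework [9]. Our hard examples are also Horn-ICE examples. The closest lower bounds in verification are those of Feldman et al. [10]. They prove that inferring an exact CNF invariant of polynomial length is $\Sigma_2^P$-complete and needs exponentially many queries, and that implications can be less informative than labels. In our setting the hypothesis may err and its form is unrestricted. Moreover, $O(n/\varepsilon)$ examples carry enough information, so the obstacle is purely computational.

For labeled examples, Pitt and Valiant [19] proved NP-hardness for learners with a prescribed representation. Representation-independent bounds were obtained from cryptographic [17] and average-case [7] assumptions. Applebaum, Barak, and Xiao [2] showed that standard reductions cannot base such bounds on NP-hardness unless the polynomial hierarchy collapses. Hirahara [16] proved NP-hardness of learning by programs of restricted size. Blanc et al. [3] proved representation-independent NP-hardness for learners with a restricted number of examples. Our theorem allows any polynomial hypothesis size and any polynomial number of examples. It does not conflict with [2], which concerns labels, and it does not settle the question for labels. Learning formulas over a restricted set of connectives from labeled examples is studied by ten Cate [5].

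Guruswami and Zhou [15] prove hardness of *almost* satisfiable Horn formulas under the Unique Games Conjecture. Learning requires exactly satisfiable instances, and those are easy when listed explicitly. Our instances are exponentially large and are accessed by sampling.

Several of our tools are borrowed. The rules in Section 6 describe an existential pebble game [18]. Umans [24] used dispersers and decoding to obtain gaps for monotone minimization problems. Section 5 uses tensored Reed–Solomon codes, polynomial fingerprints, and the condenser of Guruswami, Umans, and Vadhan [14], whose linear version appears in [6]. It alternates an expander product with alphabet reduction, in the manner of Dinur [8]. Section 7 is related to lattice-based hardness for learning halfspaces from noisy labels [23].

## 2. An Illustrative Example

Consider a loop that folds an array of bit-vectors.

```
while (len > 1) {
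  A[len-2] := A[len-2] & A[len-1];
  len := len - 1;
}
```

Suppose that each cell has two bits $p$ and $q$, and that we look for an invariant $\forall y<\mathit{len}.\ H(A[y])$. One iteration takes the array $[10,01]$ to $[00]$. The teacher reports this as the implication $(\{10,01\},\{00\})$.

The clauses $p$ and $q$ each satisfy this implication, but $p\vee q$ does not. A learner that excludes $00$ must exclude one of the two premises, and it is not told which. Implications with two premises can therefore force a hypothesis to make choices.

It is tempting to use $N$ such choices to make the hypothesis spell out an assignment to a formula with $N$ variables. This does not work for random examples. A hypothesis can spell out a wrong assignment, and it is then caught on one branch out of $2^N$.

Our reduction instead makes *every noticeable commitment* reveal a satisfying assignment. A point will be a list of claimed values of linear functions of the assignment. Suppose that the hypothesis commits to one value for a noticeable fraction of all linear functions. Then it is also committed to their sums, and hence to the whole assignment up to a few bits. We can check that assignment immediately.

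If the formula is unsatisfiable, the hypothesis must therefore keep both values open nearly all the time. After $N+2$ claims it is still entertaining most lists, although most lists are contradictory. Random examples detect this.

Each linear function that we use costs two attributes, so we can afford only polynomially many. Section 5 constructs a table of this size for which the argument still works.

## 3. Data-set Based ICE-Learning

Let the domain be $\{0,1\}^n$. A *hypothesis* is a subset $H$ of the domain. Following [12], there are three kinds of *examples*, in which $X$ and $Y$ are finite sets of points:

- a positive example $X$, which $H$ satisfies if $X\subseteq H$;
- a negative example $X$, which $H$ satisfies if $X\not\subseteq H$;
- an implication $(X,Y)$, which $H$ satisfies if $X\subseteq H$ implies $Y\subseteq H$.

The *width* of an example is the largest size of a set in it. If an array is identified with the set of its cell values, these are the ordinary ICE constraints on the formula $\forall y.\,H(A[y])$. Width one is ordinary ICE-learning. A *monotone clause* is a disjunction of attributes.

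### 3.1 Learning from random examples

For a distribution $\mu$ on examples, let $\mathrm{err}_\mu(H)$ be the probability that $H$ violates an example drawn from $\mu$. A *representation* is a deterministic polynomial-time algorithm that, given a string and a point, decides whether the point belongs to the hypothesis named by the string.

A concept class is *efficiently learnable* if there are a representation and a randomized algorithm with the following property. The algorithm is given $n$, $\varepsilon$, and bounds on the width and on the size of the target. It draws independent examples from an arbitrary distribution $\mu$ on which some concept of the class has error zero. It runs in time polynomial in $n$, $1/\varepsilon$, and the two bounds. With probability at least $2/3$, it names a hypothesis of error at most $\varepsilon$.

This is the usual improper PAC criterion, applied to the examples of [12]. The hypothesis need not belong to the class.

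### 3.2 Generalization

A hypothesis of error greater than $\varepsilon$ satisfies $m$ independent examples with probability at most $e^{-\varepsilon m}$. There are fewer than $2^{\ell+1}$ strings of length at most $\ell$. A union bound gives the familiar Occam bound [4].

**Lemma 3.1.** *If $m\ge(\ell+4)/\varepsilon$, then with probability at least $0.9$, every hypothesis of length at most $\ell$ that satisfies $m$ random examples has error at most $\varepsilon$.*

## 4. Monotonic Classes

We first record the easy cases, which come from the monotonic learner of [12]. Let $\mathcal M$ be either the family of subcubes of $\{0,1\}^n$ or the family of affine subspaces of $\mathbb F_2^n$, in each case together with the empty set. The least member of $\mathcal M$ containing a given member and finitely many given points is computable in polynomial time.

Start with $H=\emptyset$, and treat a positive example as an implication with no premises. While some implication $(X,Y)$ is violated, replace $H$ by the least member of $\mathcal M$ containing $H\cup Y$. Each replacement increases the dimension, so there are at most $n+1$ of them.

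By induction, $H$ is contained in every member of $\mathcal M$ that is consistent with the sample. If there is such a member, the final $H$ therefore satisfies the negative examples as well. It has a description of length $O(n^2)$, so Lemma 3.1 applies.

At width one we can also pass to complements, by reversing the implications and exchanging positive and negative examples. The complement of a clause is a subcube. We obtain the following.

**THEOREM 4.1.** *Subcubes and affine subspaces are efficiently learnable at every width. Clauses are efficiently learnable at width one.*

## 5. A Small Table of Linear Forms

A *form* is a linear function $\mathbb F_2^N\to\mathbb F_2$. The variables $z_1,\dots,z_N$ are forms. A *table* is a set $T$ of forms containing $0$. A set $D\subseteq T$ is *closed* if $0\in D$ and

$$\alpha,\beta\in D \text{ and } \alpha+\beta\in T\quad\Longrightarrow\quad\alpha+\beta\in D .$$

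A closed set need not contain every member of $T$ in its linear span, because intermediate sums may leave the table. This is the difficulty that the construction has to overcome.

Throughout, $N$ is sufficiently large, logarithms are binary, and $\eta=1/(4(N+2))$. Lists may contain repetitions.

**THEOREM 5.1.** *In deterministic time polynomial in $N$ one can construct a table $T$ containing the variables, a nonempty list $B$ of members of $T$, and a nonempty family $\mathcal A$ of linear spaces contained in $T$, with the following property. If a closed set $D$ contains more than an $\eta$ fraction of the entries of $B$, then there is $A\in\mathcal A$ such that every variable can be written as $z_i=\alpha_i+\beta_i$ with $\alpha_i\in A$ and $\beta_i\in D$.*

The proof has two stages. We first show that if no such $A$ exists, then $D$ leaves many bits undetermined in a small but noticeable fraction of a certain list of short symbols. We then amplify this fraction to nearly one.

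### 5.1 Symbols and ranks

Let $r=\lceil\log(2/\eta)\rceil$, so that $2^r>N$. Let $d$ be the largest power of two not exceeding $\sqrt{\log N}$, and let $J=\lceil\log N/\log d\rceil$. Then

$$N\le d^J\le N^2,\qquad J+d=O(\log N/\log\log N).$$

Let $b$ be the least multiple of $\log(2d)$ that is at least $8r$. Let $F$ be the field with $2^b$ elements, and $F_0$ its subfield with $2d$ elements. Note that $|F|=N^{O(1)}$. We identify $F$ with $\mathbb F_2^b$. Its $\mathbb F_2$-linear functionals are exactly the maps $y\mapsto\mathrm{Tr}(xy)$ for $x\in F$, where $\mathrm{Tr}$ is the trace to $\mathbb F_2$.

A *symbol* is a linear map $v:\mathbb F_2^N\to\mathbb F_2^b$. Its forms are the compositions $\lambda\circ v$ with linear functionals $\lambda$. We will construct polynomially many symbols, independently of $D$. Let $T_0$ be the set of all their forms, and put

$$T=\{\alpha+\beta:\alpha,\beta\in T_0\}.$$

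Since $0\in T_0$, we have $T_0\subseteq T$.

Fix a closed set $D$. Let $v$ be one of the constructed symbols, or a pair of them viewed as a map into $\mathbb F_2^{2b}$. All forms of $v$ lie in $T$, so

$$\Lambda(v)=\{\lambda:\lambda\circ v\in D\}$$

is a linear space. Let $W(v)$ be the common kernel of the functionals in $\Lambda(v)$. The *rank* of $v$ is $\dim W(v)$, which is the codimension of $\Lambda(v)$. We call $v$ *good* if its rank is at least $r$, and *bad* otherwise. We need two facts.

**(a)** The rank of $(v,v')$ is at least the rank of either component. Indeed, $\lambda\in\Lambda(v)$ if and only if $(\lambda,0)\in\Lambda(v,v')$. Hence the quotient by $\Lambda(v)$ embeds in the quotient by $\Lambda(v,v')$.

**(b)** If $M:\mathbb F_2^{2b}\to\mathbb F_2^b$ is linear, then $W(M\circ(v,v'))=M(W(v,v'))$. Indeed, $\lambda$ belongs to $\Lambda(M\circ(v,v'))$ exactly when $\lambda\circ M$ vanishes on $W(v,v')$.

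### 5.2 A tree of encodings

Consider the complete tree of depth $J$ in which the children of an internal node $u$ are $ua$, for $a\in F_0$. A node $u$ at depth $j$ has the space $Y_u=F_0^{\,d^{J-j}}$ and an $\mathbb F_2$-linear map $y_u:\mathbb F_2^N\to Y_u$. At the root, $y_u(z)$ is $z$ padded with zeros. If $y_u=(y^0,\dots,y^{d-1})$ is cut into $d$ equal blocks, then

$$y_{ua}=\sum_{i=0}^{d-1}a^i\,y^i .$$

Fix an order on $F_0$. For an internal node $u$ and a set $S\subseteq F_0$ with $1\le|S|\le d$, let $Y_{u,S}=\prod_{a\in S}Y_{ua}$. Let $y_{u,S}$ be the concatenation of the maps $y_{ua}$, $a\in S$, in that order. When $|S|=d$, the Vandermonde matrix gives an isomorphism $\iota_S:Y_u\to Y_{u,S}$ with $y_{u,S}=\iota_S\circ y_u$. We use the word *site* for both nodes and pairs $(u,S)$.

Each site $\tau$ receives a set $\Omega_\tau$ of *weights*, which are vectors over $F$ of the same length as $y_\tau$. Write $g_\sigma=(1,\sigma,\sigma^2,\dots)$ for a geometric vector, with its length given by the context.

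For a node $u$, let $\Omega_u$ consist of all $F$-multiples of geometric vectors and of unit vectors. If $u$ is internal, the $d$ blocks of any $w\in\Omega_u$ are multiples of a single shorter vector $w'$ of the same kind. For $|S|=d$, let $w^S$ be obtained from $w$ by the inverse transposed Vandermonde matrix, so that $w\cdot y=w^S\cdot\iota_S(y)$ for all $y\in Y_u$. Each block of $w^S$ is a linear combination of blocks of $w$, and so is again a multiple of $w'$.

For a site $(u,S)$, let $\Omega_{u,S}$ consist of

- all $F$-multiples of geometric vectors, and
- the first $|S|$ blocks of $w^{S'}$, for every $w\in\Omega_u$ and every $d$-element set $S'$ having $S$ as an initial segment.

These sets have the following properties by construction.

1. $\Omega_{u,\{a\}}\subseteq\Omega_{ua}$.
2. If $|S|\ge2$, $a$ is the last element of $S$, and $S^-=S\setminus\{a\}$, then every member of $\Omega_{u,S}$ is a member of $\Omega_{u,S^-}$ followed by a member of $\Omega_{ua}$.
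3. If $|S|=d$ and $w\in\Omega_u$, then $w^S\in\Omega_{u,S}$.

Our first symbols are the maps $z\mapsto w\cdot y_\tau(z)$, for all sites $\tau$ and all $w\in\Omega_\tau$. There are polynomially many, since $(2d)^J$, $2^{2d}$, and $|F|$ are polynomial in $N$. When the site is understood, $[w]$ denotes the form $\mathrm{Tr}(w\cdot y_\tau)\in T_0$. At the root, multiplying the $i$-th unit vector by an element of trace one gives a weight $w$ with $[w]=z_i$. Thus $T$ contains the variables.

Let $\mathcal A$ consist of the spaces $A_\sigma=\{[xg_\sigma]:x\in F\}$ at the root, for $\sigma\in F$.

Two weights *agree* on a set $G\subseteq Y_\tau$ if $\mathrm{Tr}(w\cdot y)=\mathrm{Tr}(w'\cdot y)$ for all $y\in G$. We say that $\sigma$ *separates* an $\mathbb F_2$-subspace $G$ if $y\mapsto g_\sigma\cdot y$ is injective on $G$. In that case every weight agrees on $G$ with some multiple of $g_\sigma$.

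For $y\ne0$, the value $g_\sigma\cdot y$ is a nonzero polynomial in $\sigma$ of degree less than $N^2$. If $\dim G\le2r$, then at most $2^{2r}N^2<|F|/2$ values of $\sigma$ fail to separate $G$.

We now make two definitions, both relative to $D$.

- A site $\tau$ is *resolved* if there is an $\mathbb F_2$-subspace $G\subseteq Y_\tau$ of dimension less than $r$ such that $[w]+[w']\in D$ whenever $w,w'\in\Omega_\tau$ agree on $G$.
- A site $(u,S)$ is *rich* if the symbol $g_\sigma\cdot y_{u,S}$ is good for at least half of all $\sigma\in F$.

Every leaf $u$ is resolved, with $G=Y_u$: this space has dimension $\log(2d)<r$, and weights that agree on it define the same form.

**Lemma 5.2.** *In the situation of property 2, suppose that $(u,S^-)$ and $ua$ are resolved and that $(u,S)$ is not rich. Then $(u,S)$ is resolved.*

*Proof.* For weights at $(u,S)$, write $w\sim w'$ if $[w]+[w']\in D$. This is an equivalence relation, because $D$ is closed and all such sums lie in $T$.

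Let $G_1$ and $G_2$ witness that the two smaller sites are resolved, and put $G'=G_1\times G_2$. Suppose that $w$ and $w'$ agree on $G'$. Then their first parts agree on $G_1$ and their second parts agree on $G_2$. By property 2, $[w]+[w']$ is a sum of two members of $D$. It lies in $T$, and hence in $D$. Thus

$$w,w'\text{ agree on }G'\quad\Longrightarrow\quad w\sim w'.\tag{1}$$

It remains to reduce the dimension. More than half of all $\sigma$ separate $G'$, and more than half make $g_\sigma\cdot y_{u,S}$ bad. Fix a $\sigma$ with both properties and write $g=g_\sigma$. Then $K=\{x\in F:[xg]\in D\}$ is an $\mathbb F_2$-subspace of codimension less than $r$. Define

$$G=\{y\in G':\mathrm{Tr}(xg\cdot y)=0\text{ for all }x\in K\}.$$

The map $y\mapsto g\cdot y$ embeds $G$ in the annihilator of $K$, so $\dim G<r$.

Let $w$ and $w'$ agree on $G$. Choose $x,x'\in F$ such that $xg$ agrees with $w$ on $G'$ and $x'g$ agrees with $w'$ on $G'$. The functional on $G'$ defined by $(x+x')g$ vanishes on $G$. The functionals on $G'$ defined by $\kappa g$, for $\kappa\in K$, form a linear space whose common kernel is $G$. Hence $(x+x')g$ agrees on $G'$ with $\kappa g$ for some $\kappa\in K$.

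By (1) and the definition of $K$, we have $(x+x')g\sim\kappa g\sim0$. This says that $xg\sim x'g$. Applying (1) twice more gives $w\sim xg\sim x'g\sim w'$. ∎

Call an internal node $u$ *rich* if some site $(u,S)$ is rich. A node that is not rich and has $d$ resolved children is itself resolved. To see this, start from the first of these children using property 1, add the others in order using Lemma 5.2, and pull the resulting subspace back along $\iota_S$ using property 3.

Define a list $\mathcal V_0$ with one entry for each choice of a leaf, a depth $j<J$, a set $S\subseteq F_0$ with $1\le|S|\le d$, and $\sigma\in F$. The entry is the symbol $g_\sigma\cdot y_{u,S}$, where $u$ is the ancestor of the leaf at depth $j$.

**Lemma 5.3.** *For every closed $D$, either the conclusion of Theorem 5.1 holds, or at least a fraction $\theta_0=2^{-J-2d-1}/J$ of the entries of $\mathcal V_0$ are good.*

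*Proof.* Suppose that the root is resolved by $G$, and choose $\sigma$ separating $G$. The weight defining $z_i$ agrees on $G$ with some $x_ig_\sigma$. Then $z_i+[x_ig_\sigma]\in D$, so $A_\sigma$ is the required space.

Suppose instead that the root is unresolved. Every unresolved node is internal, and it is either rich or has more than half of its $2d$ children unresolved. By induction on height, a random downward path from an unresolved node of height $k$ meets a rich node with probability at least $2^{-k}$.

Thus a random leaf has a rich ancestor with probability at least $2^{-J}$. Given such a leaf, we choose the depth of that ancestor with probability $1/J$, a rich site of it with probability at least $2^{-2d}$, and a good symbol there with probability at least $1/2$. ∎

### 5.3 Amplification

We use the following result of Guruswami, Umans, and Vadhan [14, Theorem 3.3]. Let $E$ be an irreducible polynomial of degree $k$ over $\mathbb F_q$. For a polynomial $f$ of degree less than $k$ and $s\in\mathbb F_q$, put

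$$\Gamma_s(f)=\big((f^{h^i}\bmod E)(s)\big)_{0\le i<t}.$$

Then every set $Z$ of at most $h^t$ such polynomials satisfies

$$\sum_{s\in\mathbb F_q}|\Gamma_s(Z)|\ \ge\ \big(q-(k-1)(h-1)t\big)\,|Z|.\tag{2}$$

**Lemma 5.4.** *For $\eta^2/4\le\delta\le1$, one can construct in polynomial time a list of $(b/\delta)^{O(1)}$ linear maps $\mathbb F_2^{2b}\to\mathbb F_2^b$ such that, for each $r$-dimensional subspace, all but a $\delta$ fraction of the maps are injective on it.*

*Proof.* Let $h$ be the least power of two that is at least $4b^2/\delta$. Put $q=h^2$, $k=2b$, and $t=\lceil r/\log h\rceil\le b$. In characteristic two, $E$ can be found in deterministic polynomial time [22]. View $\mathbb F_2^{2b}$ as the polynomials of degree less than $k$ with coefficients in $\mathbb F_2$. Since $h$ is a power of two, each $\Gamma_s$ is $\mathbb F_2$-linear.

Let $Z$ be an $r$-dimensional subspace, so that $|Z|\le h^t$. If $\Gamma_s$ is not injective on $Z$, then $|\Gamma_s(Z)|\le|Z|/2$. By (2), the fraction of such $s$ is at most $2kht/q\le4b^2/h\le\delta$.

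Finally, $h<8b^2/\delta\le8b^24^r$. The output of $\Gamma_s$ therefore has at most

$$2(r+\log h)\le6r+4\log b+6\le b$$

bits when $N$ is large. We pad it to $b$ bits. ∎

We also use explicit expanders. On any sufficiently large number of vertices, one can construct in polynomial time a regular multigraph of degree $(2/\delta)^{O(1)}$ whose nontrivial normalized eigenvalues have absolute value at most $\delta$. It suffices to take a power of a constant-degree expander of that size [1]. For a vertex set of density $p$, a random edge has both ends in the set with probability at most $p^2+\delta p(1-p)$.

A *$\delta$-step* transforms a list of symbols as follows. Place such a graph on its entries. For every directed edge $(v,v')$ and every map $M$ from Lemma 5.4, put $M\circ(v,v')$ in the new list. The new symbols are included among those that define $T_0$. The list grows by a factor $(b/\delta)^{O(1)}$.

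If $v$ or $v'$ is good, then $W(v,v')$ contains an $r$-dimensional subspace, by fact (a). By fact (b) and Lemma 5.4, all but a $\delta$ fraction of the symbols obtained from this edge are good. If $p$ and $p'$ are the bad fractions before and after the step, it follows that

$$1-p'\ge(1-\delta)(1-p)\big(1+(1-\delta)p\big),\qquad p'\le p^2+2\delta.\tag{3}$$

We apply two phases of steps to $\mathcal V_0$. Assume that its good fraction is at least $\theta_0$.

*First phase.* Make $\lceil\log_{1.09}(1/\theta_0)\rceil$ steps with $\delta=1/1000$. While $p\ge0.1$, the first inequality in (3) multiplies the good fraction by at least $1.09$. Once $p\le0.1$, the second inequality preserves this bound. So the phase ends with $p\le0.1$. The list grows by a factor

$$b^{O(\log(1/\theta_0))}=(\log N)^{O(\log N/\log\log N)}=N^{O(1)}.$$

*Second phase.* Put $p_i=2^{-2^i-2}$, so that $p_0=1/8$. For $i=0,1,\dots$, as long as $p_i>\eta/2$, make a step with $\delta=p_i^2$. This value is allowed in Lemma 5.4. If $p\le p_i$, then $p'\le3p_i^2\le p_{i+1}$. So the phase ends with $p\le\eta/2$. It has $O(\log\log N)$ steps, over which $\sum_i\log(1/p_i)=O(\log N)$. The list again grows by a polynomial factor.

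Let $B$ list the forms $\lambda\circ v$, for all entries $v$ of the final list and all $2^b$ functionals $\lambda$. For a good $v$, at most a fraction $2^{-r}\le\eta/2$ of these forms lie in $D$. Hence at most an $\eta$ fraction of $B$ lies in $D$.

If $D$ contains more than this, the second alternative of Lemma 5.3 is impossible, so the first holds. Neither phase depends on $D$, and all the lists have polynomial length. This proves Theorem 5.1. ∎

## 6. Universally Quantified Clauses

Let $\varphi$ be a 3CNF formula over $z_1,\dots,z_N$. We may add unused variables to make $N$ large. Take $T$, $B$, and $\mathcal A$ from Theorem 5.1.

A *claim* is a pair $(\alpha,e)\in T\times\mathbb F_2$. It is true under an assignment $z$ if $\alpha(z)=e$. We use one attribute for each claim, so $n=2|T|$, and we identify a point of $\{0,1\}^n$ with a set of claims. A point is *contradictory* if no assignment makes all its claims true. Gaussian elimination decides this.

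For an assignment $z$, let $C_z$ be the set of points that contain a claim false under $z$. This is a monotone clause.

### 6.1 The rules at a point

Fix an ordered basis of each $A\in\mathcal A$. A *note* is a set of claims consisting of

- one value for each member of an initial segment, possibly empty, of one of these bases, and
- at most four further claims.

Since $2^{\dim A}\le|T|$, there are polynomially many notes.

The *rules at a point $x$* are the following examples.

- **Extension.** Whenever $s$, $s_0=s\cup\{(\alpha,0)\}$, and $s_1=s\cup\{(\alpha,1)\}$ are notes, the implication $(\{x\cup s_0,\,x\cup s_1\},\{x\cup s\})$.
- **Restriction.** Whenever $s'\subseteq s$ are notes, the implication $(\{x\cup s'\},\{x\cup s\})$.
- **Rejection.** Whenever a note $s$ is contradictory, or contains claims about variables that falsify a clause of $\varphi$, the positive example $\{x\cup s\}$.

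We index the rules by their kind and by the notes involved. Their number $R$ is then independent of $x$ and polynomial in the size of $\varphi$.

If $z$ satisfies $\varphi$, then $C_z$ satisfies all rules at all points. For extension, one of the two added claims is true under $z$. So if both premises contain a false claim, then $x\cup s$ contains one. Restriction is immediate. A rejected note cannot consist of claims that are all true under $z$.

**Lemma 6.1.** *Suppose that $\varphi$ is unsatisfiable, that $H$ satisfies all rules at $x$, and that $x\notin H$. Then for at least a $1-\eta$ fraction of the entries $\alpha$ of $B$, neither $x\cup\{(\alpha,0)\}$ nor $x\cup\{(\alpha,1)\}$ belongs to $H$.*

*Proof.* Call a note $s$ *live* if $x\cup s\notin H$. The empty note is live. The rules give three facts. A live note can be extended to a live note by some value of any form, provided both extensions are notes. A note contained in a live note is live. A live note is not contradictory and falsifies no clause of $\varphi$.

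In particular, each $\alpha\in T$ has at least one value $e$ for which $\{(\alpha,e)\}$ is live. Let $D$ be the set of forms with exactly one such value, and denote that value by $\mathrm{val}(\alpha)$.

We check that $D$ is closed. The claim $(0,1)$ is contradictory, so $0\in D$. Let $\alpha,\beta\in D$ with $\alpha+\beta\in T$, and let $\{(\alpha+\beta,e)\}$ be live. Two extensions give a live note

$$\{(\alpha+\beta,e),(\alpha,e_1),(\beta,e_2)\}.$$

Restriction gives $e_1=\mathrm{val}(\alpha)$ and $e_2=\mathrm{val}(\beta)$. The note is not contradictory, so $e=e_1+e_2$. Thus $e$ is unique and $\alpha+\beta\in D$.

Suppose that $D$ contains more than an $\eta$ fraction of $B$. Theorem 5.1 gives a space $A$ and decompositions $z_i=\alpha_i+\beta_i$. By repeated extension, we find a live note $a$ that assigns values to the whole basis of $A$. Extend these values linearly to $A$, and define an assignment $\zeta$ by

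$$\zeta_i=a(\alpha_i)+\mathrm{val}(\beta_i).$$

Take any clause of $\varphi$, and extend $a$ to a live note $s$ with claims about its at most three variables. Let $(z_i,e)$ be one of these claims. One more extension gives a live note $s\cup\{(\beta_i,e')\}$. Restriction gives $e'=\mathrm{val}(\beta_i)$. Since this note is not contradictory, $e=a(\alpha_i)+e'=\zeta_i$.

The claims of $s$ about the variables of the clause thus agree with $\zeta$, and they do not falsify the clause. Hence $\zeta$ satisfies every clause of $\varphi$, a contradiction. ∎

### 6.2 The distribution

Put $L=N+2$, so that $\eta L=1/4$. A *random claim* consists of a uniform entry of $B$ and an independent uniform bit. Let $x_j$ be the set formed by $j$ independent random claims. The distribution $\mu_\varphi$ takes each of the following actions with probability $1/3$.

1. Output the negative example $\{\emptyset\}$, whose only point is the empty set of claims.
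2. Choose $j$ uniformly from $\{0,\dots,L-1\}$, draw $x_j$, and output a uniformly chosen rule at $x_j$.
3. Draw $x_L$. If it is contradictory, output the positive example $\{x_L\}$. Otherwise output the example from action 1.

These examples have width at most two and can be sampled in polynomial time. If $z$ satisfies $\varphi$, then $C_z$ satisfies all of them.

Now let $\varphi$ be unsatisfiable, put $\varepsilon_\varphi=1/(12LR)$, and suppose that some $H\subseteq\{0,1\}^n$ has error less than $\varepsilon_\varphi$. Define

$$P_j=\Pr[x_j\notin H],\qquad Q_j=\Pr[H\text{ violates some rule at }x_j].$$

Action 1 forces $P_0=1$. Action 2 contributes at least $\sum_{j<L}Q_j/(3LR)$ to the error, so $\sum_{j<L}Q_j<1/4$.

The point $x_{j+1}$ is distributed as $x_j$ with one independent random claim added. Lemma 6.1 therefore gives

$$P_{j+1}\ge(1-\eta)(P_j-Q_j)\ge P_j-Q_j-\eta .$$

Summing over $j$ yields $P_L>1/2$.

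A fixed assignment makes all $L$ random claims true with probability $2^{-L}$. So $x_L$ is contradictory with probability at least $1-2^{N-L}=3/4$. With probability greater than $1/4$, it is therefore both contradictory and outside $H$. Action 3 then contributes more than $1/12$ to the error, a contradiction. We have proved the main result.

**THEOREM 6.2.** *There is a deterministic polynomial-time algorithm that maps a 3CNF formula $\varphi$ to a number $\varepsilon_\varphi\ge|\varphi|^{-O(1)}$ and a polynomial-time sampler for a distribution $\mu_\varphi$ on examples of width at most two, such that:*

- *if $\varphi$ is satisfiable, some monotone clause has error zero;*
- *if $\varphi$ is unsatisfiable, every subset of the domain has error at least $\varepsilon_\varphi$.*

The sampler makes uniform choices from explicit lists. Fair coins simulate these with exponentially small statistical error, which does not affect what follows.

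### 6.3 Consequences for learners

Suppose that monotone clauses are efficiently learnable at width two. Given $\varphi$, run the learner on $\mu_\varphi$ with $\varepsilon=\varepsilon_\varphi/4$, and reject if it exceeds its time bound. Use $O(\varepsilon_\varphi^{-2})$ fresh examples to estimate the error of its output to within $\varepsilon_\varphi/4$, with confidence $0.99$. Accept if the estimate is at most $\varepsilon_\varphi/2$.

A satisfiable formula is accepted with probability at least $0.66$, and an unsatisfiable one with probability at most $0.01$. Hence NP ⊆ BPP, and self-reducibility of satisfiability gives RP = NP.

Conversely, finding a clause consistent with a sample is an NP search problem. If RP = NP, it can be solved in randomized polynomial time, and Lemma 3.1 gives a learner.

**THEOREM 6.3.** *Monotone clauses are efficiently learnable from examples of width at most two if and only if RP = NP.*

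The lower bound applies to every class that contains the monotone clauses with polynomial size. This includes decision trees, linear inequalities, and Boolean combinations of octagonal constraints. It also holds if the learner is handed the sampler itself. By adding unused attributes, we see that it holds for error $n^{-\gamma}$, for every fixed $\gamma>0$.

Next consider a passive learner, which receives a finite sample and must satisfy all of it. Forward chaining from the positive examples gives a consistent set of at most $2m$ points whenever a sample of $m$ examples of width two has one. Suppose that a polynomial-time learner could always achieve length $n^cm^a$ with $a<1$. The condition $m\ge(n^cm^a+4)/\varepsilon$ holds for some $m$ polynomial in $n$ and $1/\varepsilon$. Lemma 3.1 would then make clauses efficiently learnable.

**Corollary 6.4.** *Assume RP ≠ NP, and fix $c$, $a<1$, and a representation. No randomized polynomial-time algorithm finds, for every sample of $m$ examples of width at most two that is consistent with a monotone clause, a consistent hypothesis of length at most $n^cm^a$ with probability at least $2/3$.*

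Here the success probability can first be amplified by repetition, since consistency and length can be checked.

Finally, fix a finite set $\mathcal B$ of Boolean connectives, and consider formulas built from $\mathcal B$ and the constants. Call a connective a *conjunction* if it is constant or the conjunction of some of its arguments. Call it *affine* if it is an affine function over $\mathbb F_2$.

If all connectives are conjunctions, or all are affine, then Theorem 4.1 applies. Otherwise we use Post's classification [20]. There are seven composition-closed classes of Boolean functions that contain the projections and both constants. They are the projections with constants, the essentially unary functions, the conjunctions, the disjunctions, the affine functions, the monotone functions, and all functions. Each of them that is contained in neither the conjunctions nor the affine functions contains binary disjunction.

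So some fixed formula over $\mathcal B$ and the constants computes $x\vee y$. Substituting it into a balanced tree expresses every monotone clause in polynomial size, and Theorem 6.3 applies.

**THEOREM 6.5.** *Assume RP ≠ NP. Formulas over a finite set $\mathcal B$ of connectives and the constants are efficiently learnable from data-set examples if and only if all members of $\mathcal B$ are conjunctions or all are affine. In every other case, learning is hard already at width two.*

## 7. Numerical Constraints

The reduction above needs two premises, and by Theorem 4.1 this is unavoidable for clauses unless RP = NP. For numerical invariants, ordinary implications already cause hardness, although our proof needs a cryptographic assumption. In this section points are integer vectors, written in binary.

We assume the hardness of *learning with errors* [21] in the following form. There are a polynomially bounded modulus $q=q(N)\ge4$ and a distribution $\chi$ on the integers in $[-q/8,q/8]$ such that no randomized polynomial-time algorithm distinguishes the following two sources with constant advantage:

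- independent samples $(a,\ a\cdot s+e\bmod q)$, where $a\in\mathbb Z_q^N$ is uniform, $e$ is drawn from $\chi$, and $s\in\mathbb Z_q^N$ is a uniform secret chosen once;
- independent uniform samples from $\mathbb Z_q^N\times\mathbb Z_q$.

Represent residues by $0,\dots,q-1$, and put $M=Nq^2$. The points are pairs $(a,t)$ with $0\le t\le M$. Given a sample $(a,y)$, take each of the following actions with probability $1/3$.

1. Output the positive example $(a,0)$.
2. Output the negative example $(a,M)$.
3. Choose $t$ uniformly from $\{0,\dots,M-1\}$. If $y-t$ is not congruent modulo $q$ to an integer in $[-q/8,q/8]$, output the implication from $(a,t)$ to $(a,t+1)$. Otherwise output the example from action 1.

For the first source, the inequality $t\le a\cdot s$ over the integers has error zero. It satisfies the first two kinds of examples because $0\le a\cdot s<M$. It could violate an implication only at $t=a\cdot s$. There $y-t\equiv e$, so that implication is never output.

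For the second source, fix any $H$ and any $a$. Either $H$ violates one of the first two examples, or there is a $t$ with $(a,t)\in H$ and $(a,t+1)\notin H$. Action 3 picks this $t$ with probability $1/M$. Since $y$ is uniform, it then outputs the implication with probability at least $1/2$. So every $H$ has error at least $1/(6M)$.

Running a learner and estimating the error of its output, as in Section 6.3, distinguishes the two sources.

**THEOREM 7.1.** *Under the learning-with-errors assumption above, a single linear inequality is not efficiently learnable from ordinary ICE examples. This holds even when its coefficients and the coordinates of all points are integers bounded by a polynomial in the dimension.*

From labeled examples, the perceptron algorithm learns this class in polynomial time.

## 8. Conclusions

Implications change the computational nature of learning. A clause is among the easiest concepts to learn from labels, and it remains easy with one premise per implication. With two premises, which a single quantifier over a two-cell array already produces, learning it is NP-hard however the quantifier-free part is represented. Among classes defined by Boolean connectives, the monotonic learners of [12] therefore cover every tractable case, unless RP = NP.

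These are worst-case results. The hard clauses are long, the error threshold is inverse polynomial, and the distributions are not meant to resemble everyday programs. We do not prove hardness for constant error. Theorem 6.3 also concerns hypotheses of the form $\forall y.\,H$, as the data-set model prescribes, and not arbitrary predicates of whole configurations. Efficient learners with guarantees beyond the monotonic classes will have to exploit one of these restrictions, for example by using the structure of the transition relation that generates the implications.
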